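# Cost of Locality in Resource Pools on a Torus: The Role of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two ways of assigning each job to $d\ge2$ out of $K$ identical servers under balanced fairness. With global assignment, the $d$ servers are drawn uniformly at random. With local assignment, the servers form an $n$-dimensional torus, and a job receives a random translate of one of finitely many fixed shapes, assumed to connect the lattice. We estimate the difference between the two mean response times for all large $K$ and all loads $\rho<1$, with constants that depend only on the shapes and their probabilities. Up to an additive constant, this difference is of order $\min\{K^{1/2},(1-\rho)^{-1/3}\}$ in dimension one and of order $\log\min\{K,(1-\rho)^{-1}\}$ in dimension two. In dimension three or more, it is bounded. The proof represents the pool as a random surface above a wall and rests on a transport inequality for this surface.

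*Keywords:* Balanced fairness, redundancy, locality, random surfaces.

## 1 Introduction

Letting each job use a few servers chosen at random is an efficient way to pool resources. With $d$ uniformly chosen servers per job, the mean response time of a large pool grows like $\frac1{d-1}\log\frac1{1-\rho}$, against $\frac1{1-\rho}$ for isolated servers [5]. In practice, the servers of a job often have to be close to each other. A designer then needs to know how much of this gain survives.

Bonald, Comte and Mathieu [1] raised this question for balanced fairness [2], whose stationary distribution is also that of redundant requests served in first-come, first-served (FCFS) order [3, 4]. Their recursion evaluates lines and rings of servers in polynomial time, and their numerical results show a loss with respect to uniform assignment, which they call the *cost of locality*. They also point out that the method fails on a grid whose jobs use rectangles of servers, because removing a server no longer splits the pool.

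Later work left the size of this cost open. Cardinaels, Borst and van Leeuwaarden [6] simulated rings and square grids with $d=2$, and proved comparisons with uniform assignment for four servers and in light traffic. For a fixed number of servers, they showed that the heavy-traffic limit does not depend on the assignment graph under local stability conditions [7], so this limit does not see the cost. For shortest-queue routing, the mean-field behavior of uniform assignment is recovered on spatial graphs of growing degree [8], and growing degrees are necessary [9].

In this paper, we determine the order of the cost of locality on tori of every dimension. The result holds for every connected, translation-invariant assignment rule of bounded range, and uniformly in the size and the load. In a large, heavily loaded pool, locality changes the growth rate of the response time in dimension one, and multiplies it by a factor bounded away from $1$ in dimension two. From dimension three on, it changes the response time by at most an additive constant. A rule in which each server interacts with a fixed number of neighbors is then asymptotically as good as uniform sampling from the whole pool.

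We write the numbers of jobs as Poisson variables driven by a random surface of solid-on-solid type, pressed against a wall by a force of order $1-\rho$. Several ideas come from the study of such surfaces. That downward spikes determine the height above a wall goes back to [10]. The effect of a weak force is studied in [11], and the exponent $1/3$ is known for random walks [12]. The fluctuation bounds of [13, 14, 15] concern even pair interactions and do not apply here: our interaction is piecewise linear and, for $d\ge3$, involves several sites and is not even. The lack of results for non-even interactions is noted in [16]. Our main tool is a transport inequality that covers this case. It starts from the entropy computation along a triangular map [17, 18], and avoids the places where the surface is steep, as is done in [13] by percolation arguments.

Section 2 describes the pool and Section 3 states the results. Section 4 introduces the surface, and Section 5 proves the transport inequality. Upper and lower bounds follow in Sections 6 and 7. Section 8 treats the distribution of the response time, and Section 9 concludes.

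## 2 Resource pool

### 2.1 Model

The servers have unit capacity and are the $K=N^n$ points of the torus $\mathcal K=(\mathbb Z/N\mathbb Z)^n$, with origin $o$. Distances are measured in the sup norm. A *lattice edge* is a pair $e=(x,x+\mathbf e_l)$, where $\mathbf e_l$ is a coordinate vector.

A *local rule* consists of shapes $B_1,\dots,B_U\subset\mathbb Z^n$, each with $d\ge2$ elements, and of probabilities $p_1,\dots,p_U>0$ summing to $1$. Jobs of class $i=(z,u)$ arrive as a Poisson process of rate $\rho p_u$, have unit mean size, and are assigned the servers $\mathcal K_i=z+B_u$. We assume that the rule is *connected*: the differences between points of a same shape generate $\mathbb Z^n$. Examples are the ring of [1], the grid of [6], and any box whose sides contain at least two points.

A *chain* is a sequence of classes in which consecutive classes share a server. We fix an integer $R\ge1$ such that every shape has diameter at most $R$, and any two lattice neighbors $x,y$ are joined by a chain whose servers are within distance $R$ of $x$. We write $\kappa=d-1$ and $p=\min_u p_u$.

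The constants $c,C>0$ and those implied by $O(\cdot)$ depend only on the rule, and may change from line to line. We always assume that $N\ge N_0$, where $N_0$ also depends only on the rule.

### 2.2 Balanced fairness

It is convenient to multiply all rates by $1/\rho$, which leaves the numbers of jobs unchanged. Class $i=(z,u)$ then has arrival rate $\lambda_i=p_u$, and each server has capacity
$$\mu=1/\rho=1+\varepsilon .$$
The classes that use a given server have total arrival rate $d$. Splitting each class evenly between its servers shows that the pool is stable for all $\rho<1$.

Under balanced fairness, the vector $\mathbf x$ of numbers of jobs has stationary distribution proportional to $\Phi(\mathbf x)\prod_i\lambda_i^{\mathbf x_i}$, where $\Phi(0)=1$ and
$$\mu\Big|\bigcup_{i:\mathbf x_i>0}\mathcal K_i\Big|\,\Phi(\mathbf x)=\sum_{i:\mathbf x_i>0}\Phi(\mathbf x-\mathbf e_i).\tag{1}$$
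This distribution is insensitive to the job size distribution [2]. It also holds for FCFS redundant requests with independent exponential copies, canceled at the first completion [3, 4]. If $L$ is the mean number of jobs, the mean response time in the original time unit is $T_{\rm loc}=L/(K\rho)$.

### 2.3 Global assignment

Let $T_{\rm glob}$ be the mean response time with the same $K$, $\rho$ and $d$ when the servers of each job are chosen uniformly at random. Let
$$M=\min\Big\{K,\frac1{1-\rho}\Big\}.$$

**Proposition 1.** *For $\rho\ge2/3$,*
$$T_{\rm glob}=\frac1{K(1-\rho)}+\frac{\log M}{d-1}+O(1).$$
*For $\rho\le2/3$, we have $T_{\rm glob}\le3$.*

*Proof.* The formula of [5], rederived in [1, §4.1], reads
$$T_{\rm glob}=\frac\mu K\sum_{j=0}^{K-d}\frac{a_j}{\varepsilon+1-a_j},\qquad a_j=\prod_{l=1}^{d-1}\Big(1-\frac j{K-l}\Big).$$
Each term of the sum is at most $1/\varepsilon$, which gives the second claim. The term $j=0$ contributes $1/(K(1-\rho))$. For $j\ge1$ and $t=j/K$, we have $1-a_j\ge t$ and $1-a_j=\kappa t+O(t^2)$. The $j$-th term is thus $(\varepsilon+\kappa t)^{-1}+O(1)$. Summing, and using $\varepsilon\log M=O(1)$, gives the first claim. ∎

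## 3 Cost of locality

**Theorem 1.** *Fix a connected local rule in dimension $n$. There are constants $c,C,N_0$, depending only on the rule, such that the following holds for all $N\ge N_0$ and $0<\rho<1$.*

1. *If $n\ge3$, then $|T_{\rm loc}-T_{\rm glob}|\le C$.*
2. *If $n=2$, then $c\log M-C\le T_{\rm loc}-T_{\rm glob}\le C\log M+C$.*
3. *If $n=1$, then $cY-C\le T_{\rm loc}-T_{\rm glob}\le CY$, where $Y=\min\{K^{1/2},(1-\rho)^{-1/3}\}$.*

**Large pools.** Let $\rho\to1$ with $K(1-\rho)\ge1$. The ratio $T_{\rm loc}/T_{\rm glob}$ tends to $1$ if $n\ge3$, eventually lies in an interval $[1+c,C]$ if $n=2$, and tends to infinity if $n=1$. In particular, for $n\ge3$,
$$T_{\rm loc}=\frac1{d-1}\log\frac1{1-\rho}+O(1).$$

**Shapes.** At a fixed degree $d$, the dimension matters more than the shape. With $d=64$, for instance, $4\times4\times4$ boxes on a cubic grid are asymptotically as good as global assignment, while $8\times8$ squares on a planar grid are not.

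In dimension three or more, the estimate also holds for individual jobs.

**Theorem 2.** *Fix a connected local rule in dimension $n\ge3$, and assume that $N\ge N_0$ and $K(1-\rho)\ge1$. Under FCFS redundant requests with independent exponential copies, the stationary response time $\tau_i$ of any class $i$ satisfies*
$$\mathbb P\Big(\Big|\tau_i-\frac1{d-1}\log\frac1{1-\rho}\Big|>t\Big)\le Ce^{-ct},\qquad t\ge0 .$$

## 4 Height representation

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa's theorem [20]). A real random variable $X$ with a log-concave density satisfies [21]
$$\mathbb P(X\le\mathbb EX)\ge1/e,\qquad \mathbb P(|X|>t\,\mathbb E|X|)\le Ce^{-ct}.\tag{2}$$

### 4.1 The surface

For $w\in\mathbb R^{\mathcal K}$, let $m_i(w)=\min_{k\in\mathcal K_i}w_k$ and
$$H(w)=\mu\sum_kw_k-\sum_i\lambda_im_i(w)=\varepsilon\sum_kw_k+\sum_i\frac{\lambda_i}d\sum_{k\in\mathcal K_i}\big(w_k-m_i(w)\big).\tag{3}$$
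This function is convex and positively homogeneous. Let $\nu$ be the probability density proportional to $e^{-H}$ on $\mathbb R_+^{\mathcal K}$, and let $W$ have density $\nu$. We call $W_k$ the *height* of server $k$. Almost surely, each class has a unique lowest server. The following lemma is an integrated form of the product formula.

**Lemma 1.** *The stationary numbers of jobs are distributed as variables that, given $W$, are independent and Poisson with means $\lambda_im_i(W)$.*

*Proof.* Let $Z_k$, $k\in\mathcal K$, be independent exponential variables of rate $\mu$, and let $F_{\mathbf x}=\prod_im_i^{\mathbf x_i}/\mathbf x_i!$. Let $\mathcal L$ be the union in (1). The function $F_{\mathbf x}$ depends only on the coordinates in $\mathcal L$, and vanishes when one of them is zero. Integration by parts gives $\mathbb E\,\partial_kF_{\mathbf x}(Z)=\mu\,\mathbb EF_{\mathbf x}(Z)$ for $k\in\mathcal L$. Moreover, $\sum_{k\in\mathcal L}\partial_kF_{\mathbf x}=\sum_{i:\mathbf x_i>0}F_{\mathbf x-\mathbf e_i}$ almost everywhere.

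Hence $\mathbb EF_{\mathbf x}(Z)$ satisfies (1) and equals $\Phi(\mathbf x)$. Multiplying by $\prod_i\lambda_i^{\mathbf x_i}$ gives the stated mixture, up to normalization. ∎

Almost everywhere, we have
$$-\kappa\le\partial_kH\le\mu,\qquad\sum_k\partial_kH=K\varepsilon .\tag{4}$$
By translation invariance, $\mathbb E\,\partial_kH(W)=\varepsilon$. We also have, for almost every $w$ and all $v$,
$$H(w+v)-H(w)=\nabla H(w)\cdot v+\sum_i\beta_i(w,v),\tag{5}$$
where $\beta_i(w,v)=\lambda_i\big(w_k+v_k-m_i(w+v)\big)\ge0$ and $k$ is the lowest server of class $i$ in $w$.

### 4.2 Mean height

Let $h=\mathbb EW_o$ and $g=\mathbb E[W_o-\min_kW_k]$. For a set $Q$ of servers, $\bar W_Q$ denotes the average height in $Q$.

**Lemma 2.**

1. *We have $\mathbb EH(W)=K$ and $T_{\rm loc}=\mu(\mu h-1)$.*
2. *We have $h=\frac1{K\varepsilon}+g$, and $g$ is non-increasing in $\varepsilon$.*
3. *For all $t$, $\mathbb P(W_o\le t)\le\varepsilon e^{\kappa t}/\kappa$.*
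4. *For every non-empty $Q\subset\mathcal K$,*
$$h\le\frac1{|Q|\varepsilon}+\mathbb E\max_{x\in Q}(\bar W_Q-W_x).$$

*Proof.* (1) By homogeneity, $\int e^{-aH}=a^{-K}\int e^{-H}$. Differentiating at $a=1$ gives $\mathbb EH(W)=K$. By Lemma 1, $L=\sum_i\lambda_i\mathbb Em_i(W)=K\mu h-K$.

(2) Since $H(w+t\mathbf 1)=H(w)+K\varepsilon t$, the minimum of $W$ is exponential with rate $K\varepsilon$ and independent of $W-\min W$. Increasing $\varepsilon$ tilts the law of $W-\min W$ by a decreasing exponential of the sum of its coordinates. The mean of this sum, which is $Kg$, therefore decreases.

(3) Integrating $\partial_o\nu$ shows that the density of $W_o$ at $0$ is $\mathbb E\,\partial_oH(W)=\varepsilon$. By (4), its value at $t\geq 0$ is at most $\varepsilon e^{\kappa t}$.

(4) The function
$$t\mapsto\mathbb P\big(\min_QW\ge t\big)=\mathbb E\,e^{H(W)-H(W+t\mathbf 1_Q)},\qquad t\ge0,$$
is log-concave, with derivative $-|Q|\varepsilon$ at $0$. It is thus at most $e^{-|Q|\varepsilon t}$, so that $\mathbb E\min_QW\le1/(|Q|\varepsilon)$. We conclude with $h=\mathbb E\bar W_Q$. ∎

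Taking $Q=\{o\}$ gives $h\le1/\varepsilon$ and $T_{\rm loc}\le1/(1-\rho)$. This proves Theorem 1 for $\rho\le2/3$. **Until the end of Section 7, we assume that $\varepsilon\le1/2$.** Then $|\partial_kH|\le d$ and
$$T_{\rm loc}=\frac1{K(1-\rho)}+\mu^2g+O(1).$$
Since $(\mu^2-1)\log M=O(1)$ and $\log M\le3\log Y$, Theorem 1 follows from Proposition 1 and the next result, which is proved in Sections 6 and 7.

**Proposition 2.** *For $\varepsilon\le1/2$,*
$$\begin{aligned}
&g=\kappa^{-1}\log M+O(1)&&\text{if }n\ge3,\\
&(\kappa^{-1}+c)\log M-C\le g\le C\log M&&\text{if }n=2,\\
&cY\le g\le CY&&\text{if }n=1 .
\end{aligned}$$

### 4.3 Spread of a class

Let $D_i=\max_{k\in\mathcal K_i}W_k-m_i(W)$ be the *spread* of class $i$. For $k\in\mathcal K_i$, let
$$r_{ik}=\lambda_i\,\mathbb P(k\text{ is the lowest server of class }i).$$
Then $\sum_kr_{ik}=\lambda_i$ and, by translation invariance, $\sum_ir_{ik}=1$.

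**Lemma 3.** *There is a constant $r>0$ such that $r_{ik}\ge r$ for all $i$ and $k\in\mathcal K_i$. Let $\hat D$ have tail $\mathbb P(\hat D\ge t)=\min\{1,de^{-rt}\}$. For all non-negative, non-decreasing functions $\varphi_i$,*
$$\mathbb E\prod_i\varphi_i(D_i)\le\prod_i\mathbb E\varphi_i(\hat D).\tag{6}$$
*For every set $F$ of classes and $0\le a<1$,*
$$\mathbb E\exp\Big(a\sum_{i\in F}\sum_{k\in\mathcal K_i}r_{ik}\big(W_k-m_i(W)\big)\Big)\le(1-a)^{-d|F|}.\tag{7}$$

*Proof.* By (3) and $\mathbb EH(W)=K$, we have $\mathbb ED_i\le d/p$. Thus $D_i<2d/p$ with probability at least $1/2$. On this event, raising all servers of the class except $k$ by $2d/p$ makes $k$ the lowest, and reduces the density by a bounded factor. This gives $r_{ik}\ge r$.

For $b=(b_{ik})$, let
$$\mathcal Z(b)=\int_{\mathbb R_+^{\mathcal K}}\exp\Big(-\mu\sum_kw_k+\sum_i\lambda_i\min_{k\in\mathcal K_i}(w_k-b_{ik})\Big)dw .$$
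By Prékopa's theorem, $\log\mathcal Z$ is concave. Its partial derivatives at $0$ are $-r_{ik}$.

Let $E_i$ be independent exponential variables of rates $\lambda_i$, independent of $W$, and let $X_{ik}=W_k-m_i(W)+E_i$. For $b\ge0$, integrating over the $E_i$ gives
$$\mathbb P(X_{ik}\ge b_{ik}\text{ for all }i,k)=\frac{\mathcal Z(b)}{\mathcal Z(0)}\le\prod_{i,k}e^{-r_{ik}b_{ik}} .$$
A non-negative, non-decreasing function is a mixture of indicators of half-lines. The mean of a product of such functions of the $X_{ik}$ is therefore at most its value for independent exponential variables of rates $r_{ik}$. This proves (7).

Since $D_i\le\max_kX_{ik}$, a union bound over the classes with $de^{-rt_i}<1$ gives $\mathbb P(D_i\ge t_i\text{ for all }i)\le\prod_i\mathbb P(\hat D\ge t_i)$. Inequality (6) follows in the same way. ∎

## 5 Transport inequality

A *flow* is a real function $j$ on the lattice edges. Its *divergence* is the vector $\theta$ defined by $\theta\cdot w=\sum_{e=(x,y)}j_e(w_x-w_y)$.

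**Proposition 3.** *Let $n\ge2$. There are constants $c_0,C>0$ such that every flow $j$ with $\|j\|_\infty\le c_0$ and divergence $\theta$ satisfies*
$$\log\mathbb E\,e^{\theta\cdot W}\le C\big(\|\theta\|_1+\|j\|_2^2\big).$$

The function $H$ is linear except where the two lowest heights of a class are equal. We first extract convexity from these ties, at a price that is exponential in the spread. We then use the geometry of the lattice to avoid large spreads.

### 5.1 Entropy of a tilt

For $c_0$ small, (3) gives $|\theta\cdot w|\le H(w)/2$ on $\mathbb R_+^{\mathcal K}$. Let $\nu'$ be the density proportional to $e^{\theta\cdot w}\nu(w)$, and let $\mathcal R=\int\nu'\log(\nu'/\nu)$.

Number the servers from $1$ to $K$, and let $\Psi$ be the Knothe map from $\nu$ to $\nu'$. Its coordinate $\Psi_k$ depends only on $w_1,\dots,w_k$. As a function of $w_k$, it is the increasing bijection of $\mathbb R_+$ that sends the conditional law of coordinate $k$ under $\nu$, given $w_1,\dots,w_{k-1}$, to its conditional law under $\nu'$, given $\Psi_1,\dots,\Psi_{k-1}$. This bijection is $C^1$, because the conditional densities are positive and continuous.

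The vector $W'=\Psi(W)$ has density $\nu'$. Let $V=W'-W$. Since $\mathbb E[\theta\cdot W]=0$ by translation invariance,
$$\log\mathbb E\,e^{\theta\cdot W}=\mathbb E[\theta\cdot V]-\mathcal R .\tag{8}$$
The change of variables $\nu=(\nu'\circ\Psi)\prod_k\partial_k\Psi_k$ gives
$$\mathcal R=\mathbb E\Big[H(W')-H(W)-\sum_k\log(1+\partial_kV_k)\Big].$$
The function $V_k$ is integrable, vanishes at $w_k=0$, and satisfies $\partial_kV_k>-1$. We can thus integrate by parts to get $\mathbb E[V_k\,\partial_kH]=\mathbb E\,\partial_kV_k$. With (5), this yields
$$\mathcal R=\sum_i\mathbb E\beta_i+\sum_k\mathbb E\,\zeta(\partial_kV_k),\tag{9}$$
where $\beta_i=\beta_i(W,V)$ and $\zeta(t)=t-\log(1+t)\ge\frac14\min\{t^2,|t|\}$.

Let $\omega_i=\max_{\mathcal K_i}V-\min_{\mathcal K_i}V$, let $A=d^2+1$, and let
$$G_i=e^{-AD_i}\min\{\omega_i,1\}^2 .$$

**Lemma 4.** *We have $\sum_i\mathbb EG_i\le C\mathcal R$.*

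*Proof.* Fix a class $i$ and a server $k\in\mathcal K_i$ that is not the first of the class in the numbering. Let $k^*$ be the lowest of the servers of the class that precede $k$, and let $\xi=V_k-V_{k^*}$. We show that, for every integer $s\ge1$,
$$\mathbb E\big[\min\{\xi^2,1\};\,D_i\le s\big]\le Cs^2e^{d^2s}\,\mathbb E\big[\zeta(\partial_kV_k)+\beta_i\big].\tag{10}$$
The $d-1$ pairs $\{k,k^*\}$ form a spanning tree of $\mathcal K_i$, so $\omega_i$ is at most the sum of the corresponding values of $|\xi|$. The lemma then follows by summing (10) with weights $e^{-A(s-1)}$ and using (9).

Condition on $W_1,\dots,W_{k-1}$. Let $a=W_{k^*}$ and $a'=W'_{k^*}$, and let $u(t)$ be the value of $W'_k$ when $W_k=t$. Then
$$\xi(t)=(u(t)-a')-(t-a),\qquad\partial_kV_k=\xi'(t).$$
Let $I=[a-s,a+s]\cap\mathbb R_+$, and let $I'$ be the part of $I$ that lies between $a$ and $u^{-1}(a')$. Set
$$X=\int_I\zeta(\xi'(t))\,dt+\int_{I'}|u(t)-a'|\,dt .$$

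*Step 1: the entropy controls $X$.* Let $P_s$ be the conditional probability that $D_i\le s$. On this event, $W_k\in I$, and the servers of the class that follow $k$ have height at least $a-s$. Moving $W_k$ within $I$ and raising these servers by $s$ changes the density by a factor at most $e^{2ds+(d-2)ds}=e^{d^2s}$.

Hence, on the event that these later servers have height at least $a$, the variable $W_k$ has sub-probability density at least $P_se^{-d^2s}/(2s)$ throughout $I$. On the same event, if $W_k=t\in I'$, the lowest server of the class in $W$ is $k$ or $k^*$, and the order of these two servers is reversed in $W'$. Thus $\beta_i\ge\lambda_i|u(t)-a'|$. It follows that
$$\mathbb E\big[\zeta(\partial_kV_k)+\beta_i/\lambda_i\,\big|\,W_1,\dots,W_{k-1}\big]\ge\frac{P_se^{-d^2s}}{2s}\,X .$$

*Step 2: $X$ controls $\xi$.* We claim that $\min\{\xi(t)^2,1\}\le CsX$ for all $t\in I$. We may assume that $X\le1$. The lower bound on $\zeta$ gives
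$$\Omega:=\int_I|\xi'|\le\sqrt{8sX}+4X .$$
Let $\delta=\min\{|\xi(a)|,1\}$, and suppose that $\delta>2\Omega$. Note that $\xi(a)=u(a)-a'$. For $t\in I$ with $|t-a|\le\delta/4$, we have $|u(t)-u(a)|\le3\delta/4$. So $u(t)-a'$ has the sign of $\xi(a)$ and modulus at least $\delta/4$.

If $\xi(a)<0$, this gives $[a,a+\delta/4]\subset I'$. If $\xi(a)>0$, then $a>\delta/4$ because $u(0)-a'\le0$, and $[a-\delta/4,a]\subset I'$. In both cases, $X\ge\delta^2/16$.

We thus always have $\delta\le2\Omega+4\sqrt X$. Since $|\xi(t)-\xi(a)|\le\Omega$ on $I$, the claim follows.

By Step 2, the conditional version of the left-hand side of (10) is at most $CsXP_s$. Step 1 then gives (10). ∎

### 5.2 Avoiding large spreads

*Proof of Proposition 3.* Fix an integer $J$ such that $Jr>2A$. Around each server $z$, consider the $J$ spheres of radii $3R(J+1),\,3R(J+2),\dots,6RJ$. Attach to each sphere the classes whose servers are all within distance $R$ of it. These $J$ families of classes are disjoint. Since $n\ge2$, each sphere is connected by lattice edges, so any two of its points are joined by a chain of attached classes.

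Select the sphere whose attached classes have the smallest maximal spread. Call this spread $\Gamma_z$, and let $\hat z$ be the point of the selected sphere in direction $\mathbf e_1$. By (6) and a union bound, $\mathbb P(\Gamma_z>t)\le Ce^{-Jrt}$. Hence
$$\mathbb E\,e^{2A\Gamma_z}\le C.\tag{11}$$

Consider an edge $e=(x,y)$ in direction $l$. Choose $l'\ne l$ and let $z=x+3RJ\,\mathbf e_{l'}$. The selected sphere of $x$ contains a point within distance $3RJ$ of $z$, in direction $\mathbf e_{l'}$, and a point at distance more than $6RJ$ from $z$, in the opposite direction. Being connected, it meets the selected sphere of $z$. The same holds for the selected sphere of $y$.

Let $\Gamma_e=\max\{\Gamma_x,\Gamma_y,\Gamma_z\}$, and let $\mathcal N_x$ be the set of classes whose servers are within distance $10RJ$ of $x$. Following chains along the three spheres, and from $x$ to $\hat x$, we obtain
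$$|V_{\hat x}-V_{\hat y}|\le\sum_{i\in\mathcal N_x}\omega_i\mathbf 1_{\{D_i\le\Gamma_e\}},\qquad|V_x-V_{\hat x}|\le\sum_{i\in\mathcal N_x}\omega_i .$$
We apply these bounds to the decomposition
$$\theta\cdot V=\sum_{e=(x,y)}j_e(V_{\hat x}-V_{\hat y})+\sum_x\theta_x(V_x-V_{\hat x}).\tag{12}$$

Let $D'_i$ be the spread of class $i$ in $W'$, so that $\omega_i\le D_i+D'_i$. Let $\bar\omega_i=\min\{\omega_i,1\}$ and, for $j_e\neq0$, let $s_e=|j_e|^{-1/3}$. Distinguishing whether $\omega_i\le1$, we get
$$\omega_i\le\bar\omega_i+2s_e\bar\omega_i^2+(D_i-s_e)_++(D'_i-s_e)_+ .$$
If $D_i\le\Gamma_e$, then $\bar\omega_i^2\le e^{A\Gamma_e}G_i$, and for every $\delta\in(0,1)$,
$$|j_e|\bar\omega_i\le\delta G_i+\delta^{-1}j_e^2e^{A\Gamma_e},\qquad2|j_e|s_e\bar\omega_i^2\le\delta G_i+8\delta^{-2}j_e^2e^{2A\Gamma_e}.$$
For the second inequality, distinguish whether $2|j_e|^{2/3}e^{A\Gamma_e}\le\delta$, and use $\bar\omega_i\le1$ if not. Now define
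$$\varphi_i(t)=\sum_{x:\,i\in\mathcal N_x}\Big(|\theta_x|\,t+\sum_{e=(x,y)}|j_e|(t-s_e)_+\Big).$$
Then (12) gives
$$\theta\cdot V\le C\delta\sum_iG_i+C\delta^{-2}\sum_ej_e^2e^{2A\Gamma_e}+\sum_i\varphi_i(D_i)+\sum_i\varphi_i(D'_i).\tag{13}$$

By Lemma 4, we can fix $\delta$ so that the first term has mean at most $\mathcal R/2$. By (11), the second has mean at most $C\|j\|_2^2$.

For the last two terms, note that $|j_e|(t-s_e)_+\le j_e^2t^4$. Hence $\varphi_i(t)\le\alpha_i(1+t^4)$, with $\sum_i\alpha_i\le C(\|\theta\|_1+\|j\|_2^2)$. For $c_0$ small, we also have $\varphi_i(t)\le rt/4$. Therefore
$$\mathbb E\varphi_i(D_i)\le C\alpha_i,\qquad\log\mathbb E\,e^{2\varphi_i(\hat D)}\le\mathbb E\big[2\varphi_i(\hat D)e^{r\hat D/2}\big]\le C\alpha_i .$$
The variational inequality for relative entropy and (6) give
$$\mathbb E\sum_i\varphi_i(D'_i)\le\frac{\mathcal R}2+\frac12\log\mathbb E\,e^{2\sum_i\varphi_i(D_i)}\le\frac{\mathcal R}2+C\sum_i\alpha_i .$$
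Altogether, $\mathbb E[\theta\cdot V]\le\mathcal R+C(\|\theta\|_1+\|j\|_2^2)$, and (8) concludes the proof. ∎

### 5.3 Flows between cubes

A *cube* of side $\ell\le N$ is a product of $n$ arcs of $\ell$ points. The next lemma is what separates dimension two from higher dimensions.

**Lemma 5.** *Let $n\ge2$, and let $P,Q$ be intersecting cubes of sides $\ell\le\ell'$. The difference of the uniform distributions on $Q$ and $P$ is the divergence of a flow $j$ such that $\|j\|_\infty\le C\ell^{1-n}$. Moreover, $\|j\|_2^2\le C$ if $n\ge3$, and $\|j\|_2^2\le C\log(2\ell'/\ell)$ if $n=2$.*

*Proof.* Let $z\in P\cap Q$. If $\ell'\le2\ell$, replace the $n$ arcs of $P$ by those of $Q$ one at a time. Two uniform distributions on intersecting arcs differ by the divergence of a flow bounded by $2$ and supported on these arcs. We obtain a flow bounded by $2\ell^{1-n}$ and supported within distance $\ell'$ of $z$.

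In general, add such flows along cubes of sides $\ell,2\ell,4\ell,\dots,\ell'$ that contain $z$. At distance $t$ from $z$, the sum is bounded by $C\max\{\ell,t\}^{1-n}$, and it vanishes for $t>\ell'$. The bounds follow. ∎

## 6 Upper bounds

A set $Q$ with $|Q|\ge M$ is either the whole torus or has at least $1/\varepsilon$ servers. For such a set, the definition of $g$ and Lemma 2 give
$$g\le1+\mathbb E\max_{x\in Q}(\bar W_Q-W_x).\tag{14}$$

### 6.1 Dimension three and higher

Lowering a single server below all its neighbors increases $H$ at rate $d-\mu=\kappa-\varepsilon$. We show that this is also the rate of the lower tail of a height.

**Proposition 4.** *Let $n\ge3$. There are constants $\ell_0,C$ such that, for every cube $Q$ of side at least $\ell_0$, every $x\in Q$ and every $t\ge0$,*
$$\mathbb P(\bar W_Q-W_x>t)\le Ce^{-(\kappa-\varepsilon)t}.$$

*Proof.* We may take $x=o$. Let $\kappa'=\kappa-\varepsilon\ge1/2$.

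*Step 1: conditioning.* Let $S_t=\{k:W_k\le t\}$. For $S\subset\mathcal K$, let $\chi(S)$ be the total arrival rate of the classes that contain $o$ and meet $S\setminus\{o\}$. Given the other heights, $W_o$ has density proportional to $e^{\gamma}$, where $\gamma(0)=0$ and $\gamma'(t)=\kappa'-\chi(S_t)$. The function $\gamma$ is concave, with maximum
$$\gamma^*=\int_0^\infty\big(\kappa'-\chi(S_t)\big)_+dt .$$
Since $-\mu\le\gamma'\le\kappa'$, we have $\int e^\gamma\ge e^{\gamma^*}/\mu$ and $\gamma(t)\le\kappa't$. Hence
$$\mathbb P\big(W_o\le t\mid W_k,\ k\ne o\big)\le\frac\mu{\kappa'}\,e^{\kappa't-\gamma^*}.$$
Let $Q^\circ=Q\setminus\{o\}$. The event $\bar W_Q-W_o>t$ implies $W_o<\bar W_{Q^\circ}-t$. It therefore suffices to prove that
$$\mathbb E\exp(\kappa'\bar W_{Q^\circ}-\gamma^*)\le C.\tag{15}$$

*Step 2: level sets.* Let $P$ be the cube centered at $o$ with a large odd side $\ell_0$, and let $F$ be the set of classes whose servers are within distance $R$ of $P$. Define
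$$\mathrm{cut}(S)=\sum_{i\in F:\,\mathcal K_i\cap S\ne\emptyset}\ \sum_{k\in\mathcal K_i\setminus S}r_{ik},\qquad f(S)=\min\Big\{\chi(S),\ \kappa\frac{|P\setminus S|}{|P|}\Big\}.$$
Since $\bar W_P=\int_0^\infty|P\setminus S_t|/|P|\,dt$, we have
$$\kappa'\bar W_P-\gamma^*\le\int_0^\infty f(S_t)\,dt,\qquad\sum_{i\in F}\sum_{k\in\mathcal K_i}r_{ik}\big(W_k-m_i(W)\big)=\int_0^\infty\mathrm{cut}(S_t)\,dt.\tag{16}$$
Let $q=1+p/\kappa\le2$. We claim that, if $\ell_0$ is large enough,
$$\mathrm{cut}(S)\ge qf(S)\quad\text{for all }S\subset\mathcal K.\tag{17}$$

For a finite non-empty $X\subset\mathbb Z^n$, let $\sigma(X)=\sum_up_u|X-B_u|-|X|$. We use the following fact on sumsets [23, §5.1]: $|X-B|\ge|X|+|B|-1$, and when both sets have at least two elements, equality forces them to be arithmetic progressions with the same difference. The shapes of a connected rule are not all parallel to one line, since $n\ge2$. Hence
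$$\sigma(X)=\kappa\ \text{ if }|X|=1,\qquad\sigma(X)\ge\kappa+p\ \text{ if }|X|\ge2.\tag{18}$$

Call two distinct servers adjacent if they share a class. Let $S^*$ be the union of the connected components of $S$ that contain a server adjacent to $o$. Then $\chi(S)=\chi(S^*)$, and $S^*\cup\{o\}$ is connected. If $S^*$ is empty, then $f(S)=0$ and (17) holds. Otherwise, let $n_0$ be a constant chosen below, and take $\ell_0>2n_0R$.

Suppose first that $|S^*|\le n_0$. Then $S^*\subset P$, and we view it as a subset of $\mathbb Z^n$. A class that meets $S^*$ belongs to $F$ and does not meet $S\setminus S^*$. Using $\sum_kr_{ik}=\lambda_i$ and $\sum_ir_{ik}=1$, we get $\mathrm{cut}(S)\ge\sigma(S^*)$. If $|S^*|\ge2$, then (18) gives $\mathrm{cut}(S)\ge q\kappa\ge qf(S)$. If $S^*=\{y\}$, then $y\ne o$, and inclusion–exclusion gives
$$\chi(S)=2\kappa-\sigma(\{o,y\})\le\kappa-p .$$
Thus $qf(S)\le q(\kappa-p)\le\kappa\le\mathrm{cut}(S)$.

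Suppose now that $|S^*|>n_0$. Since $S^*\cup\{o\}$ is connected, $|P\cap S|\ge n_0$. By the edge-isoperimetric inequality in a cube [22], at least $c\min\{|P\cap S|,|P\setminus S|\}^{1-1/n}$ lattice edges of $P$ have exactly one end in $S$. The chain that joins the ends of such an edge contains a class of $F$ meeting both $S$ and its complement. This class contributes at least $r$ to the cut, and arises from a bounded number of edges. Hence
$$\mathrm{cut}(S)\ge c_1\min\{n_0,|P\setminus S|\}^{1/2},$$
where $c_1$ depends neither on $n_0$ nor on $\ell_0$. Choose $n_0$ so that $c_1\sqrt{n_0}\ge2\kappa$, and then $\ell_0$ so that $c_1|P|\ge2\kappa n_0$. Then $\mathrm{cut}(S)\ge2\kappa|P\setminus S|/|P|\ge qf(S)$. This proves (17).

*Step 3: from $P$ to $Q$.* Let $q_1=(1+q)/2$, and let $q_2$ be its conjugate exponent. Neither depends on $\ell_0$. By (7), (16) and (17), $\mathbb E\exp\big(q_1(\kappa'\bar W_P-\gamma^*)\big)$ is bounded by a constant that depends only on $\ell_0$ and the rule. Next,
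$$\bar W_{Q^\circ}-\bar W_P=\frac{|Q|}{|Q|-1}(\bar W_Q-\bar W_P)+\frac1{|Q|-1}(\bar W_P-W_o).$$
By Lemma 5, this equals $\theta\cdot W$, where $\|\theta\|_1\le2$ and $\theta$ is the divergence of a flow with $\|j\|_\infty\le C\ell_0^{1-n}$ and $\|j\|_2^2\le C$.

Fix $\ell_0$ so large that $q_2\kappa\|j\|_\infty\le c_0$ as well. Proposition 3 gives $\mathbb E\exp\big(q_2\kappa'(\bar W_{Q^\circ}-\bar W_P)\big)\le C$, and (15) follows from Hölder's inequality. ∎

Apply (14) to a cube of side $\max\{\ell_0,\lceil M^{1/n}\rceil\}$, so that $M\le|Q|\le CM$. Proposition 4 and a union bound give
$$g\le\frac{\log M}{\kappa-\varepsilon}+C\le\frac{\log M}\kappa+C .$$

### 6.2 Dimension two

Let $Q$ be a cube of side $\lceil M^{1/2}\rceil$. Apply Lemma 5 with $P=\{x\}$, and then Proposition 3. For a small constant $a>0$, we get $\mathbb E\,e^{a(\bar W_Q-W_x)}\le M^C$ for all $x\in Q$. By (14) and Jensen's inequality,
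$$g\le1+a^{-1}\log\big(|Q|M^C\big)\le C\log M .$$

### 6.3 Dimension one

Here we use monotonicity instead of Proposition 3. The Holley–Preston inequality [24] states that a density $f_1$ stochastically dominates a density $f_2$ if $f_1(w\vee w')f_2(w\wedge w')\ge f_1(w)f_2(w')$ for all $w,w'$. Each $m_i$ is supermodular, so $H$ is submodular.

It follows that the conditional mean of $W_y$, given any set of heights, is non-decreasing in these heights. Raising all of them by $t$ amounts, after translation, to lowering the wall from $0$ to $-t$. By the same inequality, the conditional mean increases by at most $t$. It is therefore $1$-Lipschitz in each given height.

Consider an arc $x,x+1,\dots,y$ with $\ell$ edges, and the martingale $\mathbb E[W_y\mid W_x,\dots,W_k]$. By the Lipschitz property and Lemma 3, its increment at $k$ has second moment at most $\mathbb E(W_k-W_{k-1})^2\le C$. With $\phi(W_x)=\mathbb E[W_y\mid W_x]$, we get
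$$\operatorname{Var}W_y-\operatorname{Var}\phi(W_x)\le C\ell .$$
Both $\phi(t)$ and $t-\phi(t)$ are non-decreasing, so
$$\operatorname{Cov}(W_x,W_y)=\operatorname{Cov}\big(W_x,\phi(W_x)\big)\ge\operatorname{Var}\phi(W_x).$$
Since $W_x$ and $W_y$ have the same law, $\mathbb E(W_x-W_y)^2\le C\ell$. By (2), $\mathbb E(W_x-W_y)^4\le C\ell^2$.

Dyadic chaining on an arc $Q$ of $\ell$ servers now gives
$$\mathbb E\max_{x,y\in Q}|W_x-W_y|\le C\sum_{b\ge0:\,2^b\le\ell}(\ell2^{-b})^{1/4}\,2^{b/2}\le C\sqrt\ell .$$
Taking $Q=\mathcal K$ yields $g\le C\sqrt K$. If $\ell=\lceil\varepsilon^{-2/3}\rceil\le K$, Lemma 2(4) yields $g\le1/(\ell\varepsilon)+C\sqrt\ell\le C\varepsilon^{-1/3}$. Thus $g\le CY$.

## 7 Lower bounds

### 7.1 Dimension three and higher

By (2) and Lemma 2(3), $\varepsilon e^{\kappa h}/\kappa\ge1/e$. Hence $h\ge\kappa^{-1}\log(1/\varepsilon)-C$. If $\varepsilon\ge1/K$, then $g\ge h-1$. If $\varepsilon<1/K$, then $g$ is at least its value at $1/K$, by Lemma 2(2). In both cases, $g\ge\kappa^{-1}\log M-C$.

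### 7.2 Dimension two

In low dimension, a whole region of the surface can be moved at a small cost. For a deterministic $v\in\mathbb R^{\mathcal K}$, let $\mathcal E(v)=\sum_{e=(x,y)}(v_x-v_y)^2$.

**Lemma 6.** *In every dimension, $\mathbb E[H(W+v)-H(W)]\le\varepsilon\sum_kv_k+C\mathcal E(v)$.*

*Proof.* We use (5). Let $\omega_i$ be the oscillation of $v$ on $\mathcal K_i$. Then $\beta_i(W,v)\le\omega_i$, and $\beta_i(W,v)=0$ unless two heights of the class differ by at most $\omega_i$. By (4), the conditional density of a height given the others is at most $\mu$. Hence $\mathbb E\beta_i(W,v)\le C\omega_i^2$. Finally, $\sum_i\omega_i^2\le C\mathcal E(v)$. ∎

Let $n=2$. We use a two-sided shift, following Pfister [19]. As in Section 7.1, it is enough to show that $h\ge(\kappa^{-1}+c)\log(1/\varepsilon)-C$ for $\varepsilon\ge1/K$. We may also assume that $\varepsilon$ is below a small constant.

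Let $0<\eta\le1/(4\kappa)$, $s=\eta\log(1/\varepsilon)$ and $\ell=\varepsilon^{-1/4}\le\sqrt N$. Define
$$v_x=s\Big(1-\frac{\log(1+\|x\|)}{\log\ell}\Big)_+ .$$
Then $\mathcal E(v)\le Cs^2/\log\ell\le C\eta^2\log(1/\varepsilon)$.

Let $\mathcal A$ be the set of $w\in\mathbb R_+^{\mathcal K}$ such that $w_o\le h$ and $w_x\ge s$ whenever $\|x\|<\ell$. By (2) and Lemma 2(3),
$$\nu(\mathcal A)\ge1/e-C\ell^2\varepsilon e^{\kappa s}\ge1/4 .$$
Both $\mathcal A+v$ and $\mathcal A-v$ lie in $\mathbb R_+^{\mathcal K}$. The variable $X=H(W+v)+H(W-v)-2H(W)$ is non-negative by convexity, and $\mathbb EX\le C\mathcal E(v)$ by Lemma 6. The Cauchy–Schwarz and Jensen inequalities give
$$\nu(\mathcal A-v)\,\nu(\mathcal A+v)\ge\mathbb E\big[e^{-X/2};\,W\in\mathcal A\big]^2\ge\tfrac1{16}e^{-4\mathbb EX}\ge\tfrac1{16}\,\varepsilon^{C\eta^2}.$$
On $\mathcal A-v$, we have $w_o\le h-s$. By Lemma 2(3), the left-hand side is thus at most $\varepsilon e^{\kappa(h-s)}/\kappa$. Therefore
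$$\kappa h\ge(1+\kappa\eta-C\eta^2)\log(1/\varepsilon)-C,$$
and it remains to choose $\eta$ small.

### 7.3 Dimension one

Let $\eta>0$ be a small constant, and assume first that $K\varepsilon^{2/3}\ge4/\eta$. Let $\ell=\lceil\varepsilon^{-2/3}\rceil$, $s=\eta\varepsilon^{-1/3}$ and $v_x=s(1-|x|/\ell)_+$. The relative entropy of the law of $W+v$ with respect to $\nu$ is $\mathbb E[H(W+v)-H(W)]$. By Lemma 6, it is at most
$$\varepsilon s\ell+Cs^2/\ell\le2\eta+C\eta^2\le1/2 .$$
Since $W_o+v_o\ge s$, Pinsker's inequality gives $\mathbb P(W_o\ge s)\ge1/2$. Hence
$$g\ge\frac s2-\frac1{K\varepsilon}\ge\frac\eta4\,\varepsilon^{-1/3}.$$
For smaller $\varepsilon$, the monotonicity of $g$ gives $g\ge c\sqrt K$. Thus $g\ge cY$.

This completes the proofs of Proposition 2 and Theorem 1. ∎

## 8 Response time distribution

*Proof of Theorem 2.* Under FCFS, the jobs of a class leave in their order of arrival, and the response time of a job does not depend on later arrivals. The distributional form of Little's law [25] then states that the number of class-$i$ jobs is distributed as the number of class-$i$ arrivals during an independent response time. A mixed Poisson distribution determines its mixing distribution. By Lemma 1, $\tau_i$ thus has the law of $\mu\,m_i(W)$, where the factor $\mu$ restores the original time unit.

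Assume that $\varepsilon\le1/2$, and let $t_0=\kappa^{-1}\log(1/\varepsilon)$. Since $K\varepsilon\ge1$, Proposition 2 gives $h\le t_0+C$. Integrating Lemma 2(3) gives $\mathbb E(t_0-W_o)_+\le\kappa^{-2}$. Hence $\mathbb E|W_o-t_0|\le C$, and
$$\mathbb E\Big|\mu W_k-\frac1\kappa\log\frac1{1-\rho}\Big|\le C\quad\text{for all }k .$$
This bound also holds for $\varepsilon>1/2$, because then $\mu h\le3$. Each $W_k$ has a log-concave density, so the result follows from (2) and a union bound over the $d$ servers of the class. ∎

## 9 Conclusion

We have shown that, for identical servers on a torus and a fixed connected local rule, the cost of locality is bounded uniformly in size and load if and only if the dimension is at least three. The threshold is the one at which a unit flow can be spread over arbitrarily large regions with bounded energy. In dimension three or more, the response time is then set by isolated servers that fall below their neighbors, which gives the same coefficient $1/(d-1)$ as global assignment.

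Our constants depend on the rule and are not optimized, and we have not identified the leading coefficient in dimensions one and two. The spheres of Section 5.2 rely on the lattice. It would be useful to know whether a similar transport inequality holds on general assignment graphs, which would relate the cost of locality to effective resistances.
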